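# Robust Subspace Clustering by Bi-sparsity Pursuit: A Sharp Threshold for Adversarial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bi-sparsity pursuit, a non-convex program for clustering $n$ points from a union of $d$-dimensional subspaces under sparse noise. Panahi, Bian, Krim and Dai showed that a local optimum recovers the noise and separates the subspaces when each coordinate is corrupted in $O((n/\log n)^{1/4})$ points. In the same model, we raise this number to a constant fraction of $n$, and we locate the breakdown point up to $o(n)$: it equals the number of errors that $\ell_1$ decoding corrects when the clusters and the sample coefficients are known. The noise may have any magnitude and may depend on the data. We also remove their condition on the ambient dimension and relax their balance parameter from order $1/\sqrt d$ to order $1/\log^2 n$. Balance with a constant parameter is shown to be necessary, and it is sufficient for well-spread subspaces at a large constant sampling density.

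## 1. Introduction

Many high-dimensional data sets lie near a union of a few linear subspaces, and subspace clustering is the task of sorting the points by subspace. Sparse Subspace Clustering (SSC) [1] does so by expressing each column of the data matrix $L\in\mathbb R^{m\times n}$ through the others:

$$\min_W\ \|W\|_1\quad\text{subject to}\quad LW=L,\quad \operatorname{diag}W=0. \tag{1}$$

Here $\|\cdot\|_1$ is the sum of the absolute entries. When only $X=L+E$ is observed, with $E$ sparse, Robust Subspace Recovery (RoSuRe) by bi-sparsity pursuit [2] estimates the noise jointly with the representation:

$$\min_{W,E'}\ \|W\|_1+\lambda\|E'\|_1\quad\text{subject to}\quad (X-E')W=X-E',\quad \operatorname{diag}W=0. \tag{2}$$

Panahi, Bian, Krim and Dai [3] gave conditions under which (2) has a correct local optimum. They singled out the number of errors allowed in a row of $E$, roughly $n^{1/4}$, as a restrictive feature of their result, and proposed to reach order $n$ by making the noise random.

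This paper has two aims: 1) to show that order $n$ is attained even for adversarial noise, under weaker assumptions on the subspaces, and 2) to determine where recovery fails. As in [3], the analysis concerns local optimality.

### 1.1. Related Work

The noiseless program (1) was analyzed through subspace affinity in [4]. The noisy analyses in [5, 6] need perturbations of bounded size and do not recover $E$. For (2), a deterministic condition for global optimality appears in [2], but is not verified there for a data model. The multimodal extension [7] has a guarantee for clean data. To our knowledge, [3] is the strongest previous guarantee for (2) in a sampling model.

Robust PCA also applies to $X$. Its standard adversarial guarantees allow a fraction $O(1/\operatorname{rank}L)$ of errors in each row [8, 9]. In the model of [3] the rank is proportional to $n$, so this amounts to $O(1)$ errors. Gong, Lai and Ma [10] recently proved local optimality for factorized $\ell_1$ robust PCA, using a tangent-space inequality of the same type as (7) below. They assume a random support and a rank below $\sqrt n$.

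Our threshold is that of $\ell_1$ decoding [11, 12]. One of our main tools, Lemma 4, is an $\ell_1$ analogue of product expansion for pairs of codes [13], with one of the two spaces arbitrary. Other borrowed techniques are credited where they are used.

## 2. Recovery Guarantees

Fix subspaces $\mathcal L_1,\dots,\mathcal L_K\subseteq\mathbb R^m$ of dimension $d$, with orthonormal bases $Q_k$, and let $\mathcal U=\mathcal L_1+\dots+\mathcal L_K$. From each subspace we draw $N=\rho d$ samples, where $\rho>1$, by projecting independent standard Gaussian vectors. Thus $n=KN$ and

$$L=[L_1\ \cdots\ L_K],\qquad L_k=Q_kG_k,$$

with independent standard Gaussian matrices $G_k\in\mathbb R^{d\times N}$. Following [3], a local minimum $(W,E')$ of (2) is an *extended subspace detection (ESD) point* if

1. $E'=E$, and
2. $W_{ij}=0$ whenever samples $i$ and $j$ come from different subspaces.

### 2.1. Previous Work: Sublinear Incidence Number

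We recall three notions from [3, 4].

**Definition 1.** The *affinity* of two subspaces is $\operatorname{aff}(\mathcal L_k,\mathcal L_l)=\|Q_k^\top Q_l\|_F$.

**Definition 2.** A subspace of $\mathbb R^m$ is *$(r,\epsilon)$-balanced* if, for every set $S$ of $r$ coordinates and every $x\in[-1,1]^S$, it contains a vector $y$ with $y_S=x$ and $|y_j|<\epsilon$ for $j\notin S$.

**Definition 3.** The *noise level* $m_e$ and the *incidence number* $n_e$ are the largest numbers of nonzero entries in a column and in a row of $E$, respectively.

For constant $K$, Theorem 1 of [3] provides an ESD point for large $\lambda$, with probability $1-n^{-10}$, if $\mathcal U^\perp$ is $(m_e,\frac1{C\sqrt d})$-balanced and

$$\frac{\operatorname{aff}(\mathcal L_k,\mathcal L_l)}{\sqrt d}\le\frac1{C\log n},\qquad n_e\le\frac1C\Big(\frac n{\log n}\Big)^{1/4},\qquad m>\rho d\,m_e+s. \tag{3}$$

Here $s$ is the largest number of zeros in a nonzero vector of any $\mathcal L_k$.

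### 2.2. Partially Probabilistic Guarantee with Linear Incidence Number

Let $\mathcal V_k\subseteq\mathbb R^N$ be the row space of $G_k$.

**Definition 4.** The *decoding radius* $n_\star$ is the largest integer $t$ such that $\|v_S\|_1\le\frac12\|v\|_1$ for all $k$, all $v\in\mathcal V_k$ and all $|S|\le t$.

**Theorem 1.** *For every $\rho>1$ there is a constant $C=C(\rho)$ with the following property. Suppose that $d\ge C\log^2n$, and that the subspaces either are linearly independent or satisfy*

$$\frac{\operatorname{aff}(\mathcal L_k,\mathcal L_l)}{\sqrt d}\le\frac1{C\sqrt{\log n}}\qquad(k\ne l). \tag{4}$$

*Then, with probability at least $1-n^{-10}$, program (1) has a unique solution, $n_\star\ge N/C$, and there is $\lambda_0$ depending only on $L$ such that the following hold.*

*a) For every $\eta\in(0,1)$, every $\lambda\ge\lambda_0/\eta$ and every $E$ for which*

$$n_e\le n_\star-\eta N\quad\text{and}\quad\mathcal U^\perp\text{ is }\Big(m_e,\frac{\eta^2}{CK\log^2n}\Big)\text{-balanced}, \tag{5}$$

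*program (2) has an ESD point, and this point is a strict local minimum.*

*b) Suppose that $\sqrt m\|u\|_2\le\Gamma\|u\|_1$ on $\mathcal U$ and $\rho\ge C_0\Gamma^2$, where $C_0$ is a universal constant. Then $(m_e,\eta^2/C)$-balance suffices in (5).*

*Under (4), one can take $\lambda_0\le Cd^{3/2}$.*

Each condition in (5) has a converse.

**Theorem 2.** *On the event of Theorem 1:*

*a) There is a noise matrix with $m_e=1$ and $n_e\le n_\star+1$ for which (2) has no ESD point for any $\lambda>0$.*

*b) If $\mathcal U^\perp$ fails to be $(r,\epsilon)$-balanced for some $\epsilon>1$, there is a noise matrix with $m_e\le r$ and $n_e=1$ for which (2) has no ESD point once $\lambda$ is large enough.*

Both theorems are proved in Section 3.

### 2.3. Discussion

For constant $K$ and large $d$, the hypotheses of [3] imply those of Theorem 1. With the balance assumed in [3], we may take $\eta$ of order $d^{-1/4}\log n$. Recovery then holds for every noise matrix with

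$$n_e\le n_\star-O(n^{3/4}\log n),$$

and it can fail at $n_\star+1$, where $n_\star=\Theta(n)$. The last condition of (3) is not needed. The gain in (4) is a routine by-product of concentration.

The radius $n_\star$ is the number of errors in a row that $\ell_1$ decoding corrects when the clusters and the matrices $G_k$ are given. By [12], for fixed $K$, the ratio $n_\star/N$ approaches $0.239\ldots$ as first $d$ and then $\rho$ grow. Our proof only uses the number of errors of a row within each cluster, so this budget is available in all clusters at once.

As an example of part b), take independent uniformly random subspaces with $Kd\le m/2$. They are linearly independent, and with high probability $\Gamma$ is a universal constant, by Lemma 2a below. For $\rho$ above a universal constant, (8) below shows that an adversary may corrupt a constant fraction of every row and of every column. In contrast, (3) forces $m_e/m<1/N$.

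Some limitations remain. For general subspaces, a factor of order $K\log^2n$ separates the sufficient balance parameter from the necessary one. We do not analyze any algorithm. Finally, the ESD point cannot be a global optimum for all noise magnitudes. If $E=t\,e_1e_1^\top$ and $x_1$ is the first column of $X$, the choice $X-E'=[x_1,\ t^{-1/2}x_1,\ 0,\dots,0]$ costs $O(\sqrt t)$ as $t\to\infty$, whereas the ESD point costs at least $\lambda t$.

## 3. Technical Details of the Analysis

We first give a deterministic guarantee and then verify its conditions in the random model. For a matrix $\Delta$, we write $\delta_i$ for its $i$th row and $\Delta_\Omega$ for its restriction to the support $\Omega$ of $E$.

### 3.1. Deterministic Guarantee

Suppose that (1) has a unique solution $W_0$. By linear programming duality there is a matrix $Z$ with

$$|(L^\top Z)_{ij}|\le1\quad(i\ne j),\qquad\langle Z,L\rangle=\|W_0\|_1. \tag{6}$$

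Let $\nu$ be the largest absolute entry of $Z(I-W_0)^\top$, and let

$$\mathcal T=\{\Delta\in\mathbb R^{m\times n}:\text{ every column of }\Delta(I-W_0)\text{ lies in }\mathcal U\}.$$

**Theorem 3.** *Suppose that $0<\eta<1$ and that the following null space property holds:*

$$\|\Delta_\Omega\|_1\le\Big(\frac12-\frac\eta4\Big)\|\Delta\|_1\qquad(\Delta\in\mathcal T). \tag{7}$$

*Then $(W_0,E)$ is a strict local minimum of (2) for every $\lambda>4(\nu+1)/\eta$.*

*Proof.* Let $(W,E-\Delta)$ be feasible, so that $LW=L+\Delta(I-W)$. For $W$ close to $W_0$, (6) gives

$$\|W\|_1\ge\langle Z,LW\rangle=\|W_0\|_1+\langle Z(I-W)^\top,\Delta\rangle\ge\|W_0\|_1-(\nu+1)\|\Delta\|_1.$$

Applying the orthogonal projection $P$ onto $\mathcal U^\perp$ to the constraint gives $P\Delta(I-W_0)=P\Delta(W-W_0)$. The left side is a linear function of $\Delta$ with kernel $\mathcal T$. Hence, for $W$ close enough to $W_0$, there is $\Delta'\in\mathcal T$ with $\|\Delta-\Delta'\|_1\le\frac\eta8\|\Delta\|_1$.

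The function $f(\Delta)=\|\Delta_{\Omega^c}\|_1-\|\Delta_\Omega\|_1$ is 1-Lipschitz in $\|\cdot\|_1$, and $f(\Delta')\ge\frac\eta2\|\Delta'\|_1$ by (7). Therefore

$$\|E-\Delta\|_1-\|E\|_1\ge f(\Delta)\ge\tfrac\eta4\|\Delta\|_1.$$

The objective thus increases by at least $(\lambda\eta/4-\nu-1)\|\Delta\|_1$. If $\Delta=0$, then $W$ is feasible for (1), and the objective increases unless $W=W_0$. □

#### 3.1.1. Simplified Null Space Property

If $\mathcal U^\perp$ is $(r,\epsilon)$-balanced, then

$$\|u_S\|_1\le\epsilon\|u_{S^c}\|_1\qquad(u\in\mathcal U,\ |S|\le r). \tag{8}$$

To see this, enlarge $S$ to size $r$ and pair $u$ with the vector $y$ of Definition 2 for $x=\operatorname{sgn}u_S$. Conversely, (8) implies $(r,\epsilon')$-balance for every $\epsilon'>\epsilon$. Indeed, the functional $u_{S^c}\mapsto-\langle x,u_S\rangle$ has norm at most $\epsilon$, and its Hahn–Banach extension supplies $y_{S^c}$.

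The next lemma separates rows from columns within one cluster.

**Lemma 1.** *Let $\Omega\subseteq[m]\times[N]$ have at most $n_e$ elements per row and $m_e$ per column. Assume (8) with $r=m_e$ and $\epsilon\le1$. Let $\mathcal V\subseteq\mathbb R^N$ be a subspace whose vectors satisfy*

$$\|v_S\|_1\le\gamma\sqrt{|S|/N}\,\|v\|_1\ \text{ for all }S,\qquad\|v_S\|_1\le\tfrac{1-\eta}2\|v\|_1\ \text{ for }|S|\le n_e.$$

*If $\Delta=M+R$, where $M$ has columns in $\mathcal U$ and $R$ has rows in $\mathcal V$, then*

$$\|\Delta_\Omega\|_1\le\tfrac{1-\eta}2\|\Delta\|_1+(1+\gamma)\sqrt\epsilon\,\|M\|_1.$$

*Proof.* Let $\theta_iN$ be the number of elements of $\Omega$ in row $i$. Averaging (8) over the $N$ columns of $\Omega$ gives $\sum_i\theta_i|u_i|\le\epsilon\|u\|_1$ for $u\in\mathcal U$. By Cauchy–Schwarz, $\sum_i\sqrt{\theta_i}|u_i|\le\sqrt\epsilon\|u\|_1$. Hence

$$\|R_\Omega\|_1\le\sum_i\min\Big\{\frac{1-\eta}2,\gamma\sqrt{\theta_i}\Big\}\sum_j\big(|\Delta_{ij}|+|M_{ij}|\big)\le\frac{1-\eta}2\|\Delta\|_1+\gamma\sqrt\epsilon\|M\|_1.$$

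It remains to add $\|M_\Omega\|_1\le\epsilon\|M\|_1$. □

To apply Lemma 1, we need to show that each block of an element of $\mathcal T$ has such a decomposition (Lemma 3), and that $M$ can be taken not much larger than $\Delta$ (Lemmas 4 and 5).

### 3.2. Analysis of a Single Cluster

Let $G=[g_1\cdots g_N]\in\mathbb R^{d\times N}$ be standard Gaussian, with row space $\mathcal V$. From now on, positive constants $c,C$ depend only on $\rho$, and $d$ is large in terms of $\rho$. The $j$th column of (1) for this cluster and its dual are

$$\min\{\|w\|_1:Gw=g_j,\ w(j)=0\}=\max\{\langle g_j,z\rangle:|\langle g_i,z\rangle|\le1\text{ for }i\ne j\}. \tag{9}$$

Almost surely, every feasible $w$ has at least $d$ nonzero entries, and every feasible $z$ has at most $d$ tight constraints. By complementary slackness, the solutions $w_j$ and $z_j$ are unique and $w_j$ has exactly $d$ nonzero entries.

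#### 3.2.1. Basic Estimates

The following bounds use standard arguments. Part a) is a form of Kashin's theorem [14].

**Lemma 2.** *There are constants $a,b\in(0,1)$, with $a$ universal for $\rho\ge2$, such that with probability at least $1-e^{-cd}$:*

*a) $\|G\|\le3\sqrt N$, and $\|G^\top x\|_1\ge aN\|x\|_2$ for all $x$.*

*b) $\|z_j\|_2\le2/a$ and $b\sqrt d\le\|w_j\|_1\le6\sqrt N/a$ for all $j$.*

*c) If $\|x\|_2\le1$, then $G^\top x=y+y'$ with $\|y\|_\infty\le2\sqrt\rho$ and $\|y'\|_2\le5\sqrt d$.*

*Proof.* a) The operator norm bound fails with probability at most $e^{-N/2}$. For a fixed unit $x$,

$$\Pr(\|G^\top x\|_1\le2aN)\le(2\pi)^{-N/2}(4aN)^N/N!\le(5a)^N.$$

Take a union bound over an $(a/3)$-net of the sphere of size at most $(7/a)^d$, with $a$ chosen so that $5a(7/a)^{1/\rho}\le1/e$. Passing from the net to the sphere loses at most $aN$.

b) The upper bounds follow from $aN\|z_j\|_2\le\|G^\top z_j\|_1\le N+3\sqrt N\|z_j\|_2$ and $\|w_j\|_1=\langle g_j,z_j\rangle$. If $\|w_j\|_1\le b\sqrt d$, then $g_j$ lies in the image of the $\ell_1$ ball of that radius under a $d\times d$ submatrix of the other columns. When the matrix of those columns has norm at most $3\sqrt N$, these images have total volume at most $2^N(6b\sqrt{dN})^d/d!$. This is at most $e^{-d}$ for small $b$, and the density of $g_j$ is at most 1.

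c) Since $(|t|-\sqrt\rho)_+\le t^2/(4\sqrt\rho)$, for fixed unit $x$ the Euclidean distance from $G^\top x$ to $[-\sqrt\rho,\sqrt\rho]^N$ has mean at most $\sqrt d/2$. By Gaussian concentration, it exceeds $5\sqrt d/2$ with probability at most $e^{-2d}$. Take a union bound over a $\frac12$-net of size at most $5^d$. Twice the convex hull of this net contains the unit ball. □

Put $\zeta=\min\{(a/6)^2,(1-1/\rho)/2\}$. Part a) gives, for all $v\in\mathcal V$,

$$\|v_S\|_1\le\frac3a\sqrt{\frac{|S|}N}\,\|v\|_1,\qquad\text{and hence}\qquad\|v_J\|_1\ge\tfrac12\|v\|_1\ \text{ if }|J^c|\le\zeta N. \tag{10}$$

#### 3.2.2. The Representations Span All Linear Relations

**Lemma 3.** *With probability at least $1-e^{-c\sqrt d}$, the vectors $e_j-w_j$, $j\in[N]$, span $\ker G$.*

*Proof.* Let $S_j=\{j\}\cup\operatorname{supp}w_j$, a set of size $d+1$. Put $P(T)=\{j:S_j\subseteq T\}$ and $\beta=N/(N-d)$.

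*Step 1: the supports expand.* We show that, with the stated probability,

$$|P(T)|\le\beta(|T|-d)\qquad\text{whenever }|T|\ge d+1. \tag{11}$$

For $j\in T$, let $z_{j,T}$ solve the dual problem in (9) with only the columns in $T$. It depends only on $G_T$. By uniqueness, $j\in P(T)$ if and only if $|\langle g_i,z_{j,T}\rangle|\le1$ for all $i\notin T$, and in that case $z_{j,T}=z_j$.

Set $k_0=\lfloor b\sqrt d/2\rfloor$ and $\sigma=b/(6\sqrt\rho)$. Call $J\subseteq T$ *regular for $T$* if each $z_{j,T}$, $j\in J$, is at distance at least $\sigma$ from the span of the others.

On the event of Lemma 2, every $J\subseteq P(T)$ with $|J|\le k_0$ is regular. Indeed, the matrix $(\langle g_i,z_j\rangle)_{i,j\in J}$ has diagonal entries at least $b\sqrt d$ and other entries in $[-1,1]$. Its least singular value is thus at least $b\sqrt d/2$, and that of $(z_j)_{j\in J}$ is at least $\sigma$.

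Let $q<1$ be the probability that an $\mathcal N(0,\sigma^2)$ variable lies in $[-1,1]$. Condition on $G_T$, let $J$ be regular, and let $i\notin T$. Given any of the other products $\langle g_i,z_{l,T}\rangle$, $l\in J$, the product $\langle g_i,z_{j,T}\rangle$ is Gaussian with variance at least $\sigma^2$. It therefore lies in $[-1,1]$ with probability at most $q$. With $t=N-|T|$, independence over $i$ gives

$$\Pr(J\text{ regular},\ J\subseteq P(T))\le q^{|J|t}, \tag{12}$$

$$\Pr(\{j,l\}\text{ regular},\ j,l\in P(T))\le q^t\Pr(S_j\subseteq T)\qquad(j\ne l). \tag{13}$$

Suppose that $T$ violates (11). Then $t\ge1$, and the complement of $P(T)$ has fewer than $\beta t$ elements.

If $|P(T)|\ge k_0$, apply (12) to the first $k_0$ elements of $P(T)$. There are at most $(N+1)^{(1+\beta)t}$ choices of the pair $(T,P(T))$, so this case contributes at most

$$\sum_{t\ge1}\big((N+1)^{1+\beta}q^{k_0}\big)^t\le e^{-c\sqrt d}.$$

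If $|P(T)|<k_0$, then $r=|T|-d<k_0$, $|P(T)|\ge2$ and $t\ge(N-d)/2$. Since $S_j$ has at most $N^{k_0}$ supersets of size $d+r$, summing (13) over $r,j,l,T$ gives at most $k_0N^{k_0+2}q^{(N-d)/2}\le e^{-cd}$. This proves (11).

*Step 2: selecting $N-d$ supports.* Write $S(I)=\bigcup_{j\in I}S_j$. Choose a maximal $I\subseteq[N]$ such that

$$|S(I')|\ge d+|I'|\qquad\text{for all nonempty }I'\subseteq I. \tag{14}$$

Call $I'$ *tight* if equality holds. Singletons are tight. By submodularity of $|S(\cdot)|$, two intersecting tight sets have a tight union. Hence the maximal tight sets $I_1,I_2,\dots$ partition $I$.

For $j\notin I$, maximality yields a nonempty $I'\subseteq I$ with $|S(I')\cup S_j|\le d+|I'|$. Then $I'$ is tight and $S_j\subseteq S(I')$. So the sets $P(S(I_l))$ cover $[N]$, and (11) gives $N\le\beta\sum_l|I_l|=\beta|I|$. Together with (14), this shows $|I|=N-d$.

*Step 3: independence.* Condition (14) is the support condition for MDS generator matrices [15], and we use the matching argument from that setting. Fix any family $(S_j)_{j\in I}$ of $N-d$ sets of size $d+1$ that satisfies (14). Let $H$ be a generic $(N-d)\times N$ matrix with these row supports. After deleting any $d$ columns, Hall's condition still holds, so all maximal minors of $H$ are nonzero.

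Choose $G^\circ\in\mathbb R^{d\times N}$ whose kernel is the row space of $H$. Any $d$ of its columns are independent. The kernel vectors of $G^\circ$ supported on the sets $S_j$, given by Cramer's rule, are therefore nonzero multiples of the rows of $H$. Thus the Gram determinant of these vectors is a nonzero polynomial in the matrix entries, and it is almost surely nonzero at $G$.

There are finitely many families, so this holds for all of them at once, including that of Step 2. Hence $(e_j-w_j)_{j\in I}$ is a basis of $\ker G$. □

#### 3.2.3. Decomposition with Little Cancellation

A matrix $\Delta\in\mathbb R^{m\times N}$ maps $\ker G$ into $\mathcal U$ if and only if $\Delta=M+R$, where $M$ has columns in $\mathcal U$ and $R$ has rows in $\mathcal V$. Let $\kappa$ be the least number such that every such $\Delta$ has a decomposition with $\|M\|_1\le\kappa\|\Delta\|_1$. Projecting the rows orthogonally onto $\mathcal V$ only gives $\kappa=O(\sqrt d)$.

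**Lemma 4.** *For any fixed subspace $\mathcal U$ of dimension $D\le n=KN$, we have $\kappa\le C\sqrt K\log n$ with probability at least $1-e^{-cd}$.*

The proof shows that a large $\kappa$ would give a short approximate description of a part of the random space $\mathcal V$. It uses row sampling from an Auerbach basis as in [16], Maurey's empirical method [17], and the following theorem of Batson, Spielman and Srivastava [18]:

*If $\Phi'$ is a finite sum of squares of linear forms on $\mathbb R^r$, then some nonnegative combination $\Psi$ of at most $4r$ of these squares satisfies $\Phi'\le\Psi\le9\Phi'$.*

*Proof of Lemma 4. Step 1: reduction to $m\le n^5$.* Let $U$ be a basis matrix of $\mathcal U$, with rows $u_i\in\mathbb R^D$. For $B\in\mathbb R^{D\times N}$ and a subspace $\mathcal Y\subseteq\mathbb R^N$, set

$$\psi_U(B,\mathcal Y)=\sum_i\operatorname{dist}_{\ell_1}(B^\top u_i,\mathcal Y).$$

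Then $\kappa$ is the least constant with $\min_{B'}\psi_U(B',\{0\})\le\kappa\,\psi_U(B,\mathcal V)$ for all $B$, where the rows of $B-B'$ range over $\mathcal V$. It suffices to find a matrix $U'$ with $n^5$ rows, not depending on $G$, such that $\frac12\psi_U\le\psi_{U'}\le\frac32\psi_U$ everywhere. Such a matrix has full column rank, and replacing $U$ by it changes $\kappa$ by a factor of at most 3.

Take an Auerbach basis. Its columns have unit $\ell_1$ norm, and each coordinate vector of $\mathbb R^D$ is a combination of the $u_i$ with coefficients in $[-1,1]$. So each row of $B$ is within $\ell_1$ distance $\psi_U(B,\mathcal Y)$ of $\mathcal Y$. After scaling $B$ and shifting its rows by elements of $\mathcal Y$, it is enough to obtain $|\psi_{U'}-\psi_U|\le\frac12$ for all $\mathcal Y$ and all $B$ with rows in the unit $\ell_1$ ball.

Sample $n^5$ rows independently with probabilities $\|u_i\|_1/D$, and rescale each to $\ell_1$ norm $D/n^5$. Then $\mathbb E\psi_{U'}=\psi_U$, and each term lies in $[0,D/n^5]$. By Hoeffding's inequality, a deviation above $\frac14$ at a fixed $(B,\mathcal Y)$ has probability at most $2e^{-n^3/8}$.

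Both functions are $2D\sqrt N$-Lipschitz in $B$, for the largest $\ell_1$ row norm, and in the orthogonal projector onto $\mathcal Y$, for the operator norm. A union bound over a net of size $e^{Cn^2\log n}$ therefore produces $U'$. From now on $m\le n^5$, and we take $U$ to be an orthonormal basis.

*Step 2: weighted least squares.* Work on the event of Lemma 2. Let $\Delta$ map $\ker G$ into $\mathcal U$, with $\|\Delta\|_1=1$. Set $p_i=\|\delta_i\|_1+1/m$, so that $\sum_ip_i=2$. Let $J$ index the columns of $\Delta$ with $\ell_1$ norm at most $1/(\zeta N)$. Then $|J^c|\le\zeta N$.

Obtain $M$ by projecting the columns of $\Delta$ onto $\mathcal U$ in the inner product with weights $1/p_i$. Then $R=\Delta-M$ vanishes on $\ker G$, so its rows $r_i$ lie in $\mathcal V$. For $y\in\mathbb R^J\subseteq\mathbb R^N$ and $x\in\mathbb R^D$, define

$$\Phi(y,x)=\sum_i\frac{(\langle\delta_i,y\rangle-\langle u_i,x\rangle)^2}{p_i},\qquad F(y)=\min_x\Phi(y,x)=\sum_i\frac{\langle r_i,y\rangle^2}{p_i}.$$

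The quadratic form $F$ on $\mathbb R^J$ vanishes on $\ker G_J$, so it has rank at most $d$. By (10) and Cauchy–Schwarz,

$$\|R\|_1\le2\sqrt N\sum_i\|(r_i)_J\|_2\le2\sqrt{2N\operatorname{tr}F}, \tag{15}$$

$$F(y)\le\Phi(y,0)\le\sum_{i,j}|\Delta_{ij}|y_j^2\le\frac{\|y\|_2^2}{\zeta N}. \tag{16}$$

*Step 3: a short description of $F$.* Fix an integer $1\le s\le d$ and put $\tau=1/(\zeta Ns)$. Let $\xi_i$ be the average of $s$ independent vectors, each equal to $\operatorname{sgn}(\Delta_{ij})e_j$ with probability $|\Delta_{ij}|/p_i$ for $j\in J$, and to zero otherwise. Its values belong to a fixed list of at most $(2N+1)^s$ vectors. The form

$$\Phi'(y,x)=\sum_ip_i\,\mathbb E\Big(\langle\xi_i,y\rangle-\frac{\langle u_i,x\rangle}{p_i}\Big)^2=\Phi(y,x)+\sum_ip_i\operatorname{Var}\langle\xi_i,y\rangle$$

satisfies $\Phi\le\Phi'\le\Phi+\tau\|y\|_2^2$, by the last inequality of (16). By [18], there is $\Psi$ with $\Phi'\le\Psi\le9\Phi'$ that is a sum of at most $4(N+D)$ terms

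$$\big(\alpha\langle\hat\xi,y\rangle-\alpha'\langle\hat u_i,x\rangle\big)^2.$$

Here $\hat\xi$ is a normalized vector from the list and $\hat u_i$ is a normalized row of $U$; a zero vector receives coefficient zero. Evaluating at $(\hat\xi,0)$ and $(0,\hat u_i)$ shows that $\alpha^2\le18$ and $\alpha'^2\le9m$.

Round all coefficients to multiples of $n^{-2}$, and call the result $\tilde\Psi$. This changes $\sqrt\Psi$ by at most $\sqrt{8n}\,n^{-2}(\|y\|_2+\|x\|_2)$. We have

$$\|x\|_2\le\sqrt{2\Phi(0,x)}\le\sqrt2\big(\sqrt{\Phi(y,x)}+\|y\|_2\big)$$

and $\sqrt\tau\ge1/N$. So for large $n$ the change is at most $\frac12(\sqrt\Phi+\sqrt\tau\|y\|_2)$. The quadratic form $\tilde F(y)=\min_x\tilde\Psi(y,x)$ therefore satisfies

$$\tfrac12\big(\sqrt{F(y)}-\sqrt\tau\|y\|_2\big)\le\sqrt{\tilde F(y)}\le4\big(\sqrt{F(y)}+\sqrt\tau\|y\|_2\big). \tag{17}$$

Counting the choices shows that $(J,\tilde F)$ belongs to a family $\mathcal F_s$, *not depending on $G$ or $\Delta$*, of size at most

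$$2^N\big((2N+1)^sn^C\big)^{4(N+D)}\le\exp(CsKN\log n).$$

*Step 4: the union bound.* Write $\mu_1\ge\mu_2\ge\cdots$ for eigenvalues. Let $\Lambda=\lceil C_1K\log n\rceil$, and consider $s$ with $t=s\Lambda\le d$. For each $(J,\tilde F)\in\mathcal F_s$, fix the span $\mathcal Y$ of $t$ leading eigenvectors of $\tilde F$. The space $\ker G_J$ is uniformly distributed in $\mathbb R^J$ and has dimension $h=|J|-d\ge\zeta N$. We claim that

$$\Pr\big(\|P_{\ker G_J}P_{\mathcal Y}\|^2\le\zeta/4\big)\le2e^{-cNt}. \tag{18}$$

By rotation invariance, we may fix the kernel to be the first $h$ coordinates and let $\mathcal Y$ be the range of a Gaussian $|J|\times t$ matrix $\Xi$. The event in (18) forces the first $h$ rows of $\Xi$ to carry at most a fraction $\zeta/4$ of $\|\Xi\|_F^2$. Then either their squared norm is at most $ht/2$, or $\|\Xi\|_F^2\ge2Nt$. Chi-square tail bounds give (18).

For $C_1$ large, outside an event of probability $e^{-cN}$, the event in (18) occurs for no $s$ and no member of $\mathcal F_s$. For the form $\tilde F$ built from $\Delta$, there is then a unit $y\in\ker G_J$ with

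$$\tfrac\zeta4\,\mu_t(\tilde F)\le\tilde F(y)\le16\tau,$$

where we used (17) and $F(y)=0$. The lower bound in (17) and the Courant–Fischer theorem give

$$\mu_{s\Lambda}(F)\le C\tau\le\frac C{Ns}.$$

Group the eigenvalues into blocks of length $\Lambda$, and use (16) for the first block. Since $\operatorname{rank}F\le d$,

$$\operatorname{tr}F\le\frac{C\Lambda}N\Big(1+\sum_{s\le d}\frac1s\Big)\le\frac{CK\log^2n}N.$$

The lemma follows from (15) and $\|M\|_1\le1+\|R\|_1$. □

**Lemma 5.** *Under the hypotheses of Theorem 1b, $\kappa\le C$ on the event of Lemma 2.*

*Proof.* Since $\Gamma\ge1$, we may assume $\rho\ge2$, so that $a$ and $\zeta$ are universal. Among the decompositions $\Delta=M+AG$, choose one minimizing $\sum_i\|A_i\|_2$, where $A_i$ are the rows of $A$. If $A=0$, there is nothing to prove. Otherwise scale so that this sum is 1, which gives $\|AG\|_1\le3N$. It suffices to show $\|\Delta\|_1\ge cN$, so assume $\|\Delta\|_1\le N$.

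Then $\|M\|_1\le4N$, and the set $J$ of columns of $M$ with $\ell_1$ norm at most $4/\zeta$ has $|J^c|\le\zeta N$. Consequently

$$\sum_i\|(\delta_i)_J\|_2\le3\sqrt N+\sqrt m\,\|M_J\|_F\le(3+4\Gamma/\zeta)\sqrt N.$$

By optimality of $A$, there are vectors $x_i$ in the unit ball, equal to $A_i/\|A_i\|_2$ when $A_i\neq0$, such that $\sum_iu(i)x_i=0$ for every $u\in\mathcal U$. Thus $M$ cancels from the following sum, and (10) gives

$$\sum_i\big\langle(\delta_i)_J,(G^\top x_i)_J\big\rangle=\sum_i\|A_i\|_2\,\|(G^\top x_i)_J\|_2^2\ge\frac{a^2N}4.$$

By Lemma 2c, the left side is at most $2\sqrt\rho\|\Delta\|_1+5(3+4\Gamma/\zeta)N/\sqrt\rho$. For $\rho\ge C_0\Gamma^2$, the last term is at most $a^2N/8$. Hence $\|\Delta\|_1\ge a^2N/(16\sqrt\rho)$. □

### 3.3. Final Step in the Proof of Theorem 1

Since $d\ge C\log^2n$, Lemmas 2–4 hold for all $K$ clusters with probability at least $1-\frac12n^{-10}$. By (10), $n_\star\ge\lfloor\zeta N\rfloor$. Let $W_0$ be the block-diagonal matrix formed from the solutions of (9) in each cluster.

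*The noiseless program.* We show that $W_0$ is the unique solution of (1). If the subspaces are independent, the contributions of other clusters to any representation sum to zero. Deleting them lowers the cost, which proves the claim in this case.

Under (4), let $Z$ have column $Q_kz_j$ for sample $j$ of cluster $k$. By rotation invariance, $\hat z_j=z_j/\|z_j\|_2$ is uniform on the sphere. For $l\ne k$, concentration on the sphere gives, with probability at least $1-n^{-13}$,

$$\|Q_l^\top Q_k\hat z_j\|_2\le\frac{\operatorname{aff}(\mathcal L_k,\mathcal L_l)}{\sqrt d}+C_2\sqrt{\frac{\log n}d}\le\frac a{12\sqrt{\log n}}.$$

Here $C_2$ is universal, and the constant of the theorem is taken large enough for the last inequality.

A coefficient vector $g$ from cluster $l$ is independent of $\hat z_j$. Hence $|\langle Q_lg,Q_k\hat z_j\rangle|<a/2$, except with an additional probability $2n^{-18}$. A union bound over pairs of samples costs at most $\frac12n^{-10}$. Together with $\|z_j\|_2\le2/a$, it shows that $Z$ satisfies (6), with strict inequalities between clusters. By complementary slackness, every solution of (1) is block diagonal, and so equals $W_0$. In this case Lemma 2b also gives

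$$\nu\le\frac2a\Big(1+\frac{6N^{3/2}}a\Big)\le Cd^{3/2}.$$

*The margin in each row.* For $v\in\mathcal V_k$, the entries outside the $n_\star$ largest in absolute value carry at least half of $\|v\|_1$. Each of the $n_\star$ largest is therefore at least $\|v\|_1/(2N)$. For $|S|\le n_e\le n_\star-\eta N$, it follows that

$$\|v_S\|_1\le\Big(\frac12-\frac{n_\star-n_e}{2N}\Big)\|v\|_1\le\frac{1-\eta}2\|v\|_1.$$

*The null space property.* Let $\Delta=[\Delta_1\cdots\Delta_K]\in\mathcal T$. By Lemma 3, each $\Delta_k$ maps $\ker G_k$ into $\mathcal U$. Lemma 1, with $\gamma=3/a$ and the balance parameter $\epsilon$, gives

$$\|(\Delta_k)_\Omega\|_1\le\Big(\frac{1-\eta}2+\Big(1+\frac3a\Big)\kappa\sqrt\epsilon\Big)\|\Delta_k\|_1.$$

We have $(1+3/a)\kappa\sqrt\epsilon\le\eta/4$, by Lemma 4 in part a) and by Lemma 5 in part b). Summing over $k$ yields (7), and Theorem 3 applies with $\lambda_0=5(\nu+1)$. None of the events above depends on $E$ or $\eta$. □

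### 3.4. Proof of Theorem 2

a) By Definition 4, there are $k$, $v\in\mathcal V_k$ and $S$ with $|S|=n_\star+1$ and $\|v_S\|_1>\|v_{S^c}\|_1$. Extend $v$ and $v_S$ by zeros to $\mathbb R^n$, and set $E=e_1v_S^\top$.

At an ESD point $(W,E)$, the matrix $W$ is block diagonal and $LW=L$, so $v^\top W=v^\top$. Hence $(W,E-te_1v^\top)$ is feasible. For $0<t<1$ its objective is smaller by $\lambda t(\|v_S\|_1-\|v_{S^c}\|_1)$, which contradicts local optimality.

b) By the converse to (8), there are $u\in\mathcal U$ and $|S|\le r$ with $\|u_S\|_1>\|u_{S^c}\|_1$. Set $E=u_Se_1^\top$. Since (1) is convex, the only possible ESD point is $(W_0,E)$.

As $N>d$, we can write $u=Lx$ with $x(1)=0$. Then $L+tue_1^\top=L(I+txe_1^\top)$, and this matrix annihilates $(I-txe_1^\top)(I-W_0)$. The latter has diagonal entries $1+O(t)$. Rescaling its columns to make these entries 1 gives a matrix $I-W_t$, with $W_t=W_0+O(t)$, such that $(W_t,E-tue_1^\top)$ is feasible. Along this curve the objective changes by at most

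$$O(t)-\lambda t\big(\|u_S\|_1-\|u_{S^c}\|_1\big),$$

where the first term does not depend on $\lambda$. For large $\lambda$, this is negative for all small $t>0$. □

## 4. Conclusion

Bi-sparsity pursuit has a correct local optimum under a linear number of adversarial errors per coordinate. For sufficiently balanced subspaces, its breakdown point agrees to first order with that of $\ell_1$ decoding with known clusters and coefficients. Three questions remain open: whether constant balance suffices for arbitrary subspaces, whether intermediate values of $\lambda$ succeed when the subspaces span $\mathbb R^m$, and whether local search reaches the ESD point.

## References

[1] E. Elhamifar and R. Vidal, "Sparse subspace clustering," *CVPR*, 2009.

[2] X. Bian and H. Krim, "Robust subspace recovery via bi-sparsity pursuit," arXiv:1403.8067, 2014.

[3] A. Panahi, X. Bian, H. Krim, and L. Dai, "Robust subspace clustering by bi-sparsity pursuit: Guarantees and sequential algorithm," *WACV*, 2018.

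[4] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Annals of Statistics*, vol. 40, 2012.

[5] M. Soltanolkotabi, E. Elhamifar, and E. J. Candès, "Robust subspace clustering," *Annals of Statistics*, vol. 42, 2014.

[6] Y.-X. Wang and H. Xu, "Noisy sparse subspace clustering," arXiv:1309.1233, 2013.

[7] S. Ghanem, A. Panahi, H. Krim, and R. A. Kerekes, "Robust group subspace recovery: A new approach for multi-modality data fusion," arXiv:2006.10657, 2020.

[8] D. Hsu, S. M. Kakade, and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[9] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, "Non-convex robust PCA," *NIPS*, 2014.

[10] P. Gong, L. Lai, and J. Ma, "Certifying optimality in nonconvex robust PCA," arXiv:2601.21333, 2026.

[11] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Transactions on Information Theory*, vol. 51, 2005.

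[12] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," *STOC*, 2007.

[13] G. Kalachev and P. Panteleev, "Two-sided robustly testable codes," arXiv:2206.09973, 2022.

[14] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

[15] S. H. Dau, W. Song, and C. Yuen, "On the existence of MDS codes over small fields with constrained generator matrices," *ISIT*, 2014.

[16] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. W. Mahoney, "Sampling algorithms and coresets for $\ell_p$ regression," *SIAM Journal on Computing*, vol. 38, 2009.

[17] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[18] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM Journal on Computing*, vol. 41, 2012.
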